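# THE LENGTH OF SERIES NEEDED TO IDENTIFY A SUBSET AUTOREGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian autoregressions with $m$ nonzero partial autocorrelations at unknown lags up to $L$ are considered, with $m$ and $L$ both large. In the worst case the length of series needed to find the lags is shown to be exponential in $m$, and the exact exponent is obtained. The obstacle is clustering of the lags. For almost all subsets of size $m\le L^{1/3-\kappa}$, exact maximum likelihood finds the lags from $L+o(L)$ observations, which is asymptotically the least possible. For almost all subsets of size $m\le L^{1/14}$, a polynomial time algorithm finds them from $O(L(m+\log L))$ observations. The spectral density may vary by an exponentially large factor throughout.

## 1. INTRODUCTION

Let $z_1,\ldots,z_n$ be observations on a stationary Gaussian series with mean zero, unknown variance $\gamma_0$ and partial autocorrelations $\zeta_1,\zeta_2,\ldots$ that vanish beyond lag $L$. Then $\Phi_L(B)z_t=a_t$, where $B$ is the backshift operator and the $a_t$ are independent $N(0,v_L)$. The polynomials and prediction variances are given by the Durbin–Levinson recursion,
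$$
\Phi_k(x)=\Phi_{k-1}(x)-\zeta_kx\,\Phi^*_{k-1}(x),\qquad v_k=(1-\zeta_k^2)v_{k-1},\tag{1}
$$
where $\Phi_k^*(x)=x^k\Phi_k(1/x)$, $\Phi_0=1$ and $v_0=\gamma_0$.

McLeod and Zhang (2006) introduced the subset model $\mathrm{AR}_\zeta(i_1,\ldots,i_m)$, in which only $\zeta_{i_1},\ldots,\zeta_{i_m}$ are nonzero. They selected the lags by sorting the Burg estimates and applying the BIC. Their aim was to fit large models, and their sunspot example has $L=300$ and $m=70$. Their theory, however, concerns a fixed and known subset. It leaves open whether a large subset can be found at all from a series of realistic length.

Much is known when the autoregressive coefficients themselves are sparse. Nardi and Rinaldo (2011) studied the lasso, and Basu and Michailidis (2015) and Kazemipour et al. (2017) obtained bounds for orders comparable with the length of the series. The constants in these bounds depend on the ratio of the largest to the smallest value of the spectral density. Such results give little information here. An $\mathrm{AR}_\zeta$ model with $m$ parameters can have $2^m-1$ nonzero autoregressive coefficients, and its spectral ratio can be exponential in $m$ wherever the lags are placed. Jirak (2012) gave simultaneous bands for Yule–Walker estimates of growing order, but these do not address exponentially ill-conditioned models either. Exponential sample sizes are known to be necessary for some underactuated state-space systems (Tsiamis and Pappas, 2021).

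We show that both extremes occur in the $\mathrm{AR}_\zeta$ family. Some subsets cannot be identified by any method without exponentially many observations (§2.2). Most subsets can be identified as soon as the series is slightly longer than the largest candidate lag (§2.3). With a moderately longer series and fewer lags, this can be done in polynomial time (§2.4).

## 2. MODEL IDENTIFICATION

### *2.1 Notation and standard facts*

Fix $0<\beta\le\rho<1$ and put
$$\Lambda=(1+\rho)/(1-\rho).$$
For $2\le m\le L$, let $\mathcal Z(m,L)$ be the set of $\zeta\in[-\rho,\rho]^L$ with at most $m$ nonzero entries. The positions of these entries form the *lag set*. Let $\mathcal Z_\beta(m,L)$ be the subclass in which every nonzero entry has modulus at least $\beta$. Constants $C$ depend only on $\rho$, constants $C_\beta$ depend only on $\rho$ and $\beta$, and both may change from line to line. Spectral densities are taken with respect to $d\theta/2\pi$.

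The AR$(k)$ model with spectral density $v_k/|\Phi_k|^2$ has the same autocovariances as $z_t$ up to lag $k$. On the unit circle $|\Phi_k^*|=|\Phi_k|$, so (1) gives
$$
1-|\zeta_k|\le\Big|\frac{\Phi_k}{\Phi_{k-1}}\Big|\le1+|\zeta_k|,\qquad
\frac{v_k}{v_j}\Big|\frac{\Phi_j}{\Phi_k}\Big|^2\le\Lambda^q\quad(j\le k),\tag{2}
$$
where $q$ is the number of nonzero terms among $\zeta_{j+1},\ldots,\zeta_k$.

Let $\Gamma_k$ be the covariance matrix of $k$ consecutive observations and $\mathbf 1$ a vector of ones. The Cholesky factorization of $\Gamma_{k+1}^{-1}$ gives
$$
K_k:=\mathbf 1^T\Gamma_{k+1}^{-1}\mathbf 1=\sum_{j=0}^k\omega_j,\qquad
\omega_j=\frac{\Phi_j(1)^2}{v_j}=\frac1{\gamma_0}\prod_{i=1}^j\frac{1-\zeta_i}{1+\zeta_i}.\tag{3}
$$

Finally, if $V\sim N(0,\Sigma)$ and $A$ is symmetric with operator norm $\|A\|\le1$, then
$$
\Pr\Big\{|V^TAV-\operatorname{tr}A\Sigma|>2(u\|\Sigma\|\operatorname{tr}\Sigma)^{1/2}+2u\|\Sigma\|\Big\}\le2e^{-u}.\tag{4}
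$$
This is the Chernoff bound for weighted $\chi^2$ variables (Laurent and Massart, 2000). It holds for weights of either sign because $\log E e^{\lambda(\chi_1^2-1)}\le\lambda^2/(1-2|\lambda|)$ for $|\lambda|<1/2$.

### *2.2 Arbitrary subsets*

Let $\hat\Gamma$ be the average of $Z_tZ_t^T$ over $t=1,\ldots,n-L$, where $Z_t=(z_t,\ldots,z_{t+L})^T$. The least squares partial autocorrelation at lag $k$ is the partial correlation of $z_t$ and $z_{t+k}$ given the intervening values, computed from $\hat\Gamma$. The next result is proved in Appendix A.

**THEOREM 1.**

(i) *Let $D$ be a positive integer with $mD\le L$ and $\beta\sqrt D\le\rho/20$. There are two models in $\mathcal Z_\beta(m,L)$, with lag sets $\{D,2D,\ldots,mD\}$ and $\{2D,\ldots,mD\}$, whose distributions for $z_1,\ldots,z_n$ are within total variation distance $1/10$ for all $n\le D\lfloor\Lambda^{m-1}\rfloor$.*

(ii) *Let $\zeta\in\mathcal Z_\beta(m,L)$ and $n\ge C\beta^{-2}\Lambda^mL^2\log L$. With probability at least $1-L^{-2}$, the lag set consists of those lags whose least squares partial autocorrelations exceed $\beta/2$ in modulus.*

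Let $n^*(m,L)$ be the least $n$ for which some method finds the lag set with probability at least $2/3$ throughout $\mathcal Z_\beta(m,L)$. For $\beta\le\rho/20$, Theorem 1 gives
$$
\log n^*(m,L)=m\log\frac{1+\rho}{1-\rho}+O(\log L).
$$
Thus bounding the partial autocorrelations away from $0$ and $\pm1$ does not make identification feasible. When $m/\log L\to\infty$, no method has a better worst-case exponent than sorting the least squares partial autocorrelations.

### *2.3 Subsets without large clusters*

For positive integers $r$ and $\Delta$, let $\mathcal Z(m,L;r,\Delta)$ consist of those $\zeta\in\mathcal Z(m,L)$ with at most $r$ nonzero entries among any $\Delta$ consecutive lags. Donoho (1992) used a condition of this type in superresolution. Apart from a constant, the exact loglikelihood maximized over $\gamma_0$ is
$$
\mathcal L_c(\zeta)=-\frac n2\log(z^T\Gamma_n^{-1}z)-\frac12\log\det\Gamma_n,
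$$
where $z=(z_1,\ldots,z_n)^T$ and $\Gamma_n$ is computed from $\zeta$ with $\gamma_0=1$. Our main result is proved in Appendix B.

**THEOREM 2.** *Let $\zeta\in\mathcal Z(m,L;r,\Delta)$ and $n\ge L+\Delta$, and let $\hat\zeta$ maximize $\mathcal L_c$ over $\mathcal Z(m,L;r,\Delta)$. With probability at least $1-1/n$,*
$$
\max_{k\le L}|\hat\zeta_k-\zeta_k|\le C^r\Big\{\frac{m(m+\log n)}{\Delta}\Big\}^{1/2}.\tag{5}
$$

The exponential factor involves only the cluster size $r$. This is so although an error in one coefficient can be magnified at each later nonzero lag in (1). The proof shows that the likelihood removes the accumulated error in the residuals at every long run of zero coefficients.

Theorem 1(i) with $D=1$ and $L=m=r$ shows that a factor exponential in $r$ is necessary. With $D=\Delta$ and $r=1$, it shows that the error cannot be of smaller order than $\Delta^{-1/2}$, even for a series of length $\Delta\lfloor\Lambda^{m-1}\rfloor$.

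**COROLLARY.** *Fix $\kappa,\delta>0$ and let $L\to\infty$ with $m\le L^{1/3-\kappa}$.*

(i) *There is a method using $n=L+O(L^{2/3})$ observations with the following property. For all but a vanishing fraction of the $m$-subsets of $\{1,\ldots,L\}$, and for every choice of coefficients with moduli in $[\beta,\rho]$, it finds the subset with probability at least $1-1/n$.*

(ii) *Suppose that $m\to\infty$, $n\le(1-\delta)L$, $\gamma_0=1$ and all nonzero coefficients equal $\rho$. Then the success probability of every method, averaged over the $m$-subsets, tends to zero.*

For (i), take $r=\lceil1/\kappa\rceil$, let $\Delta$ be a large constant multiple of $m(m+\log L)$ and put $n=L+\Delta$. The right side of (5) is then less than $\beta/2$, so thresholding $\hat\zeta$ at $\beta/2$ gives the lag set. The fraction of subsets having $r+1$ members among some $\Delta$ consecutive lags is at most
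$$L\Delta^r(m/L)^{r+1}=m(m\Delta/L)^r.$$
This tends to zero because $m\Delta/L=O(L^{-3\kappa}\log L)$.

For (ii), the distribution of the data depends only on the lags below $n$. A random subset has a lag of at least $n$ with probability at least $1-(1-\delta)^m$. In that case, given the lags below $n$, the rest of the subset is uniform over at least $\delta L$ possibilities.

### *2.4 A polynomial time algorithm*

The estimate in Theorem 2 involves a search over subsets. This search can be avoided by using the cepstrum (Bogert, Healy and Tukey, 1963), defined by $\log\Phi_L(x)=\sum_{t\ge1}c_tx^t$.

Let the lags be $i_1<\cdots<i_s$, where $s\le m$. Put $\alpha_j=\zeta_{i_j}$ and $\alpha_0=-1$, and define the gaps $d_j=i_j-i_{j-1}$, with $i_0=0$. A *word* is a vector $\nu$ of $s$ nonnegative integers whose support is a nonempty set of consecutive indices. Its *value* is $\nu\cdot d=\sum\nu_jd_j$. Let $e_j$ be the $j$th unit vector. We call the lag set *nonresonant* if, for every word $\nu$ and all indices $i,j$,
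$$
\nu\cdot d=d_j\ \Rightarrow\ \nu=e_j,\qquad
\nu\cdot d=d_i+d_j,\ i\ne j\ \Rightarrow\ \nu=e_i+e_j.
$$
It is shown in Appendix C that $c_t=0$ unless $t$ is the value of a word, and that for a nonresonant lag set
$$
c_{d_j}=\alpha_{j-1}\alpha_j,\qquad c_{d_j+d_{j+1}}=\alpha_{j-1}(1-\alpha_j^2)\alpha_{j+1}.\tag{6}
$$
These quantities do not decay with $j$. The first reveals the gaps and the second shows which gaps are adjacent. The algorithm is as follows.

*Step 1:* Put $h=2^{-m}(1-\rho^2)^mn^{-4}$. Minimize $\mathcal S(\psi)=\sum_{t=L+1}^n\{\psi(B)z_t\}^2$, to within $h\|z\|^2$, over polynomials of degree at most $L$ with $\psi(0)=1$ and coefficient vector of Euclidean norm at most $2^m$. Round the nonconstant coefficients towards zero to multiples of $h$, obtaining $\hat\psi$.

*Step 2:* For $t=1,\ldots,L$ compute $\hat c_t=\pi^{-1}\int_0^{2\pi}\log|\hat\psi(e^{i\theta})|\cos(t\theta)\,d\theta$. Retain those $t$ for which $|\hat c_t|>\beta^2(1-\rho^2)/2$.

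*Step 3:* Start with an empty graph and take the retained values $t$ in increasing order. If $t$ is a combination, with positive integer coefficients, of the vertices of some path in the graph, ignore it. A single vertex counts as a path. Otherwise, if $t$ is the sum of two distinct vertices, join them by an edge. Otherwise add $t$ as a vertex. Report failure if the graph ceases to be a disjoint union of paths.

*Step 4:* The final graph lists the gaps along one path. If there are at least two, compute $\hat c_d^2+\hat c_d\hat c_{d+d'}/\hat c_{d'}$ for each end vertex $d$ and its neighbour $d'$. Take the end with the larger result as $d_1$. The lags are the partial sums of the gaps.

*Step 5:* Estimate the coefficients by substituting $\hat c$ for $c$ in
$$
\alpha_j^2=\frac{c_{d_j}c_{d_{j+1}}}{c_{d_j}c_{d_{j+1}}+c_{d_j+d_{j+1}}}\quad(j<s),\qquad
\operatorname{sign}\alpha_j=\operatorname{sign}(c_{d_j}\alpha_{j-1}),\qquad
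\alpha_s=\frac{c_{d_s}}{\alpha_{s-1}}.
$$

The number of arithmetic operations is polynomial in $n$. Step 1 is a convex quadratic problem on a ball, Step 2 can be carried out from the zeros of $\hat\psi$, and the test in Step 3 is a dynamic programme over the integers up to $L$ for each path.

**THEOREM 3.**

(i) *Let $\zeta\in\mathcal Z_\beta(m,L)$ have a nonresonant lag set and let $n\ge C_\beta L(m+\log n)$. With probability at least $1-2/n$, the algorithm returns the lag set and estimates every coefficient to within $C_\beta\{L(m+\log n)/n\}^{1/2}$.*

(ii) *If $L\to\infty$ and $m\le L^{1/14}$, the fraction of $m$-subsets of $\{1,\ldots,L\}$ that are nonresonant tends to one.*

The proof is in Appendix C. Recursion (1) also describes waves in a layered medium, and our words correspond to the transit counts of Gibson (2014). Step 3 adapts the arrival time inversion of Gibson (2012), who recovered generic media from their exact reflection response. Gibson (2013) gave direct formulas for individual reflection coefficients. In that setting the primary echo from the $j$th interface is exponentially small in $j$. The logarithm removes this decay, and the cepstrum can be estimated even when the zeros of $\Phi_L$ are exponentially close to the unit circle.

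## 3. ILLUSTRATIVE EXAMPLES

### *3.1 Consecutive lags*

Take $\zeta_1=1/40$ and $\zeta_2=\cdots=\zeta_{30}=1/2$. This is the first model constructed in Appendix A, with $\Lambda=3$. It cannot be reliably distinguished from a certain $\mathrm{AR}_\zeta(2,\ldots,30)$ model using $3^{29}\approx6.9\times10^{13}$ observations. Each series contains a component that is almost constant over the whole record. Its variance affects $\zeta_1$, but in effect only one value of it is observed.

### *3.2 The Burg estimates*

Theorem 2 of McLeod and Zhang (2006) asserts that the Burg estimates are efficient in the subset model. This is not true in general. In the $\mathrm{AR}_\zeta(1,12)$ model with $\zeta_1=0$ and $\zeta_{12}=\alpha\ne0$, their information matrix gives the maximum likelihood estimate of $\zeta_1$ the asymptotic variance $n^{-1}(1-\alpha^2)/(1+\alpha^2)$. Bartlett's formula gives $n^{-1}(1+\alpha^2)/(1-\alpha^2)$ for the Burg estimate. By continuity the variances also differ for small nonzero $\zeta_1$.

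With many lags, selection is affected as well. Take any $m$-subset not containing lag 1, with all coefficients equal to $\rho$ and $\gamma_0=1$. Let $n=L^3$ and $m/\log L\to\infty$. By (3), $K=K_{n-1}\le L+n\Lambda^{-m}=L+o(1)$.

Write $Q=\sum_{t<n}z_tz_{t+1}=z^TAz$. The Rayleigh quotient of $\Gamma_n^{1/2}A\Gamma_n^{1/2}$ at $\Gamma_n^{-1/2}\mathbf 1$ is $(n-1)/K$. Hence $Q$ is the sum of $\lambda\chi_1^2$, with $\lambda\ge(n-1)/K$, and an independent term. It follows that $\Pr(|Q|\le\delta\lambda)\le\Pr(\chi_1^2\le2\delta)$ for all $\delta>0$.

The Burg estimate satisfies $|\hat\zeta_1|\ge|Q|/\|z\|^2$, so $1/|\hat\zeta_1|=O_p(L)$. Thus $n\hat\zeta_1^2>\log n$ with probability tending to one. Adding lag 1 then lowers the criterion $n\sum\log(1-\hat\zeta_k^2)+m\log n$. So the BIC sorting rule, when allowed more than $m$ lags, rejects the true subset. For $m\le L^{1/14}$, the algorithm of §2.4 succeeds on almost all of these subsets.

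### *3.3 A nonresonant subset*

The $\mathrm{AR}_\zeta(10,21,35)$ model has gaps $10,11,14$. The words with values below 30 have the distinct values $10,11,14,20,21,22,25,28$. Since $10+14$ is not among them, the lag set is nonresonant. If all three coefficients equal $1/2$, then
$$c_{10}=-\tfrac12,\quad c_{11}=c_{14}=\tfrac14,\quad c_{21}=-\tfrac38,\quad c_{25}=\tfrac3{16}.$$
Step 3 gives the path $10$–$11$–$14$. The quantity in Step 4 is $1$ at the vertex 10 and $1/4$ at the vertex 14, so $d_1=10$.

## 4. CONCLUDING REMARKS

The worst-case length of series needed to identify an $\mathrm{AR}_\zeta$ model is exponential in the size of its clusters of lags. An exponentially large spectral ratio is not in itself an obstacle.

We have not shown that the estimate in Theorem 2 can be computed in polynomial time. The algorithm of §2.4 requires nonresonance and a series longer by a factor of order $m+\log L$. The exponents $1/3$ and $1/14$ are not claimed to be best possible, and the proofs use normality.

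## APPENDIX A: PROOF OF THEOREM 1

*Part (i).* First take $D=1$ and put $N=\max(\lfloor\Lambda^{m-1}\rfloor,m+1)$. Let $P$ be the distribution of $N$ observations from the AR$(m)$ model with $\gamma_0=1$, $\zeta_1=\beta$ and $\zeta_2=\cdots=\zeta_m=\rho$. In (3) the $\omega_k$ are nonincreasing, $\omega_0=1$, and $\omega_k\le\Lambda^{1-\min(k,m)}$ for $k\ge1$. Therefore
$$
K_{N-1}\le1+\frac{\Lambda}{\Lambda-1}+1\le\frac3\rho,\qquad\eta:=\beta K_{N-1}\le0.15 .
$$
Since $\eta<1$, the Toeplitz matrix $\tilde\Gamma=\Gamma_N-\beta\mathbf 1\mathbf 1^T$ is positive definite. This is the classical point mass perturbation from the theory of orthogonal polynomials (Wong, 2009). Let $\tilde P=N(0,\tilde\Gamma)$, and mark the quantities belonging to $\tilde\Gamma$ with a tilde.

The rank-one inversion formula gives $\tilde K_k=K_k/(1-\beta K_k)$. With $K_{-1}=0$, it follows that $\tilde\omega_k=\omega_k/\{(1-\beta K_k)(1-\beta K_{k-1})\}$. Taking ratios in (3),
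$$
\frac{1-\tilde\zeta_k}{1+\tilde\zeta_k}
=\frac{1-\zeta_k}{1+\zeta_k}\Big\{1+\frac{\beta(\omega_k+\omega_{k-1})}{1-\beta K_k}\Big\},\qquad1\le k<N .
$$
Since $K_1=2/(1+\beta)$, we obtain $\tilde\zeta_1=0$. The derivative of $\log\{(1-y)/(1+y)\}$ is at most $-2$, so
$$0<\zeta_k-\tilde\zeta_k\le1.2\,\beta\,\omega_{k-1}.$$
Hence $\tilde\zeta_k\in[\beta,\rho]$ for $2\le k\le m$, and $|\tilde\zeta_k|\le1.2\beta\Lambda^{1-m}$ for $k>m$.

Let $P'$ be the distribution of $N$ observations from the AR$(m)$ model with variance $1-\beta$ and partial autocorrelations $0,\tilde\zeta_2,\ldots,\tilde\zeta_m$. Each standardized innovation of $P'$ involves at most $m+1$ consecutive observations, so it also has variance one under $\tilde P$. The Kullback–Leibler divergence is therefore half the logarithm of the ratio of determinants,
$$
\mathrm{KL}(\tilde P\|P')=-\frac12\sum_{k=m+1}^{N-1}(N-k)\log(1-\tilde\zeta_k^2)\le\frac{\beta^2}2 .
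$$
Here either the sum is empty or $N\le\Lambda^{m-1}$. Also
$$
\mathrm{KL}(\tilde P\|P)=\tfrac12\{-\eta-\log(1-\eta)\}\le\eta^2/3\le3\beta^2/\rho^2 .
$$

For general $D$, interleave $D$ independent copies of each autoregression. This replaces $\Phi_m(x)$ by $\Phi_m(x^D)$, moves lag $k$ to lag $kD$ and gives $DN$ consecutive observations. The divergences are multiplied by $D$. By Pinsker's inequality and the triangle inequality, the total variation distance between the two models is at most
$$(3D\beta^2/2\rho^2)^{1/2}+(D\beta^2/4)^{1/2}<1/10 .$$

*Part (ii).* The variables $E_j(t)=\Phi_j(B)z_{t+j}/\sqrt{v_j}$, $j=0,\ldots,L$, are the Gram–Schmidt orthonormalization of $Z_t$. By (2), each series $E_j$ has spectral density at most $\Lambda^m$. The vector formed from $E_i(t)$ and $E_j(t)$, $t\le n-L$, thus has a covariance matrix of norm at most $2\Lambda^m$ and trace $2(n-L)$.

Apply (4) with $u=8\log L$ to each average of $E_i(t)E_j(t)$. The norm of a matrix is at most its dimension times its largest absolute entry. So with probability at least $1-L^{-2}$,
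$$
(1-\varepsilon)\Gamma_{L+1}\le\hat\Gamma\le(1+\varepsilon)\Gamma_{L+1},\qquad
\varepsilon=CL\Big(\frac{\Lambda^m\log L}{n-L}\Big)^{1/2}<\frac\beta8,
$$
in the positive semidefinite order. These inequalities pass to principal submatrices and Schur complements. The entries of the $2\times2$ partial covariance matrix at lag $k$ are therefore estimated to within $\varepsilon v_{k-1}$. Hence $\zeta_k$ is estimated to within $2\varepsilon/(1-\varepsilon)<\beta/2$. ∎

## APPENDIX B: PROOF OF THEOREM 2

We construct a test between any two well separated parameter values, and then pass from tests to estimates in the manner of Le Cam (1973).

Put $N_k=n-k$. For $1\le k\le L$ define residual vectors $X_k,Y_k\in\mathbb R^{N_k}$ by
$$
X_k(t)=\Phi_{k-1}(B)z_{t+k},\qquad Y_k(t)=\Phi_{k-1}(B^{-1})z_t .
$$
Under $(\zeta,\gamma_0)$, these entries have variance $v_{k-1}$ and correlation $\zeta_k$. By (1),
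$$
X_{k+1}(t)=X_k(t+1)-\zeta_kY_k(t+1),\qquad Y_{k+1}(t)=Y_k(t)-\zeta_kX_k(t).\tag{7}
$$
Primes denote the same quantities computed from a second parameter $(\zeta',\gamma_0')$ and the same data. Both $\zeta$ and $\zeta'$ belong to $\mathcal Z(m,L;r,\Delta)$.

Let $u=C_0m(m+\log n)$, where $C_0\ge1$ is chosen at the end, and put
$$
\varepsilon=10(r\Lambda^ru/\Delta)^{1/2},\qquad W=\lceil\Delta/(6r)\rceil .
$$
We may assume $\varepsilon\le1/100$, since otherwise (5) is trivial for a suitable $C$. In particular $\Delta\ge4r$.

Call $z$ *typical for $(\zeta,\gamma_0)$ against $\zeta'$* if the following two conditions hold.

(a) For every $k\le L$, the quantities $\|X_k\|^2$, $\|Y_k\|^2$ and $\langle X_k,Y_k\rangle$, divided by $N_kv_{k-1}$, are within $\varepsilon$ of $1$, $1$ and $\zeta_k$ respectively.

(b) For every $k\le L$ such that $\zeta_k=\cdots=\zeta_{k+W-1}=0$,
$$
\langle X_k,X_k-X_k'\rangle\le\tfrac14\|X_k-X_k'\|^2+\varepsilon^2N_kv_{k-1},
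$$
and the same inequality holds with $Y$ in place of $X$.

**LEMMA 1.** *Under $(\zeta,\gamma_0)$, the data are typical against a given $\zeta'$ with probability at least $1-8n^2e^{-u}$.*

*Proof.* Any $\Delta$ consecutive entries of $X_k$ involve autocovariances only up to lag $l=k+\Delta-2$. Their covariance matrix is therefore that of a series with spectral density $v_l|\Phi_{k-1}/\Phi_l|^2$. By (2) its norm is at most $\Lambda^rv_{k-1}$. The same holds for $Y_k$.

Since $N_k\ge\Delta$, the vector $(X_k,Y_k)$ splits into at most $4N_k/\Delta$ blocks of at most $\Delta$ consecutive entries. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. So the covariance matrix of $(X_k,Y_k)$ has norm at most $4N_k\Lambda^rv_{k-1}/\Delta$ and trace $2N_kv_{k-1}$. By (4), each deviation in (a) is at most
$$2(8u\Lambda^r/\Delta)^{1/2}+8u\Lambda^r/\Delta\le\varepsilon,$$
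except with probability $2e^{-u}$.

For (b), write $v=v_{k-1}$ and $\delta_t=X_k(t)-X_k'(t)$. Split $1,\ldots,N_k$ into at most $2N_k/W$ blocks of at most $W$ consecutive indices. In a block beginning at $t_0$, let $\mathcal F_t$ be generated by $z_{t_0+1},\ldots,z_{t+k}$.

Because $\zeta_k=\cdots=\zeta_{k+W-1}=0$, the best predictor of $z_{t+k}$ from $\mathcal F_{t-1}$ is the predictor of order $k-1$. Hence, for $t$ in the block, $X_k(t)$ is $\mathcal F_t$-measurable, is $N(0,v)$ and is independent of $\mathcal F_{t-1}$. Moreover $\delta_t$ is $\mathcal F_{t-1}$-measurable, since the term $z_{t+k}$ cancels. Successive conditioning gives
$$
E\exp\Big[\frac1{2v}\sum_t\{X_k(t)\delta_t-\tfrac14\delta_t^2\}\Big]=1,
$$
where the sum is over the block. This sum therefore exceeds $2vu$ with probability at most $e^{-u}$. Adding over the blocks gives (b), because $4uN_kv/W\le\varepsilon^2N_kv$. The statement for $Y_k$ follows by reversing time.

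The total failure probability is at most $(6L+2nL)e^{-u}\le8n^2e^{-u}$. ∎

**LEMMA 2.** *Suppose some $z$ is typical for $(\zeta,\gamma_0)$ against $\zeta'$ and also for $(\zeta',\gamma_0')$ against $\zeta$. Then $\max_k|\zeta_k-\zeta_k'|\le C_1^r\varepsilon$, where $C_1$ depends only on $\rho$.*

*Proof.* Fix $k\le L$. For $\max(1,k-\Delta+1)\le j\le k$ we have $N_k\le N_j\le2N_k$. For these $j$ put
$$
U_j=\frac{\max(\|X_j-X_j'\|,\|Y_j-Y_j'\|)}{(N_kv_{j-1})^{1/2}} .
$$

We first find an index $j_0$ in this range with $U_{j_0}\le7\varepsilon$. If $k\le\Delta$, take $j_0=1$, for which $U_1=0$. Otherwise the range contains $\Delta$ lags, and at no more than $2r$ of them is $\zeta$ or $\zeta'$ nonzero. Since $(\Delta-2r)/(2r+1)\ge\Delta/(6r)$, there is a run of $W$ lags at which both vanish. Let $j_0$ be the first lag of this run.

Write $X,X',v,v',N$ for $X_{j_0},X'_{j_0},v_{j_0-1},v'_{j_0-1},N_{j_0}$. Adding the two versions of (b) gives
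$$
\|X-X'\|^2\le2\varepsilon^2N(v+v'),
$$
and likewise for $Y$. By (a),
$$Nv'\le2\|X'\|^2\le4\|X\|^2+4\|X-X'\|^2\le8Nv+8\varepsilon^2N(v+v').$$
Thus $v'\le9v$ and $U_{j_0}^2\le40\varepsilon^2$, as required. This bound does not depend on the number of nonzero lags before $j_0$.

Next, by (a), $\langle X_j,Y_j\rangle/\|Y_j\|^2$ is within $3\varepsilon$ of $\zeta_j$, and the primed ratio is within $3\varepsilon$ of $\zeta_j'$. If $U_j\le1/4$, the norms of $X_j,Y_j,X_j',Y_j'$, divided by $(N_jv_{j-1})^{1/2}$, all lie in $[1/2,3/2]$. The two ratios then differ by at most $CU_j$. Hence
$$
|\zeta_j-\zeta_j'|\le C(\varepsilon+U_j).\tag{8}
$$
If $U_j>1/4$, (8) holds trivially.

It remains to move from $j_0$ to $k$. If $\zeta_j=\zeta_j'=0$, then (7) only deletes an entry from each vector, so $U_{j+1}\le U_j$. Otherwise write
$$
(X_j-\zeta_jY_j)-(X_j'-\zeta_j'Y_j')=(X_j-X_j')-\zeta_j'(Y_j-Y_j')-(\zeta_j-\zeta_j')Y_j,
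$$
and similarly with $X$ and $Y$ interchanged. By (7), (a) and (8),
$$
U_{j+1}\le(1-\rho^2)^{-1/2}(2U_j+2|\zeta_j-\zeta_j'|)\le C(\varepsilon+U_j).
$$
There are at most $2r$ steps of this second kind. Applying (8) at $j=k$ completes the proof. ∎

Now suppose $\max_k|\zeta_k-\zeta_k'|>C_1^r\varepsilon$. Let $T$ be the set of $z$ that are typical for $(\zeta,\gamma_0)$ against $\zeta'$ for some $\gamma_0>0$. By the two lemmas, whatever the variances,
$$
P_\zeta(T^c)\le8n^2e^{-u},\qquad P_{\zeta'}(T)\le8n^2e^{-u}.
$$
Membership of $T$ depends only on the direction $y=z/\|z\|$. With respect to the uniform distribution on the sphere, $y$ has density $(\det\Gamma_n)^{-1/2}(y^T\Gamma_n^{-1}y)^{-n/2}$. The likelihood ratio for $y$ is thus $\exp\{\mathcal L_c(\zeta')-\mathcal L_c(\zeta)\}$, and
$$
P_\zeta\{\mathcal L_c(\zeta')\ge\mathcal L_c(\zeta)-1\}\le P_\zeta(T^c)+eP_{\zeta'}(T)\le32n^2e^{-u}.\tag{9}
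$$

Finally, round each parameter vector towards zero to multiples of a mesh $h_0$. The result remains in $\mathcal Z(m,L;r,\Delta)$. Changing one coefficient at a time in (1) shows that $\Phi_L$ changes by at most $m2^mh_0$ on the unit circle. Also $|\Phi_L|\ge(1-\rho)^m$, and $\log v_L$ changes by at most $Cmh_0$.

With $h_0=C^{-m}n^{-2}$, the spectral density therefore changes by a factor between $\exp(-n^{-2})$ and $\exp(n^{-2})$. The same bounds hold for $\Gamma_n$ in the positive semidefinite order. So $\mathcal L_c$ changes by at most $1/n$, for every $z\ne0$. In particular, the rounded version $\zeta'$ of $\hat\zeta$ satisfies the inequality inside the probability in (9).

The number of rounded vectors is at most $(3L/h_0)^m\le\exp\{Cm(m+\log n)\}$. Sum (9) over those at distance more than $C_1^r\varepsilon$ from $\zeta$. For $C_0$ large the sum is at most $1/n$. Outside this event $\max_k|\hat\zeta_k-\zeta_k|\le C_1^r\varepsilon+h_0$, which gives (5). ∎

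## APPENDIX C: PROOF OF THEOREM 3

**LEMMA 3.** *Let $\zeta\in\mathcal Z(m,L)$ and $n\ge CL(m+\log n)$. With probability at least $1-2/n$,*
$$\max_{t\le L}|\hat c_t-c_t|\le C\{L(m+\log n)/n\}^{1/2}.$$

*Proof.* Put $\sigma^2=v_L$ and $N=n-L\ge n/2$. Since $|\Phi_L|\le2^m$ on the unit circle, $\Phi_L$ is feasible in Step 1 and $\mathcal S(\Phi_L)\le4^m\|z\|^2$. Rounding changes $\mathcal S^{1/2}$ by at most $hL\|z\|$. Hence $\mathcal S(\hat\psi)\le\mathcal S(\Phi_L)+6\cdot2^mhn\|z\|^2$. By Markov's inequality, $\|z\|^2\le n^3\gamma_0\le n^3(1-\rho^2)^{-m}\sigma^2$ except with probability $n^{-2}$. In that case
$$
\mathcal S(\hat\psi)\le\mathcal S(\Phi_L)+6\sigma^2.\tag{10}
$$

Fix a possible value $\psi$ of $\hat\psi$. There are at most $\exp\{CL(m+\log n)\}$ of these. Put $g=\psi/\Phi_L=\sum_{j\ge0}g_jx^j$, so that $g_0=1$ and $\log(1+\|g\|_\infty^2)\le C(m+\log n)$.

The vector $(\psi(B)z_t)_{L<t\le n}$ equals $Ga+b$. Here $a=(a_{L+1},\ldots,a_n)^T$, $G=(g_{i-j})$ is $N\times N$ lower triangular, and $b$ depends only on $z_1,\ldots,z_L$. Conditioning on $b$ and evaluating a Gaussian integral,
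$$
E\exp\frac{\mathcal S(\Phi_L)-\mathcal S(\psi)}{4\sigma^2}\le\det\Big(\frac{I+G^TG}2\Big)^{-1/2}.\tag{11}
$$

The $N\times N$ Toeplitz matrix with symbol $|g|^2$ equals $G^TG+F^TF$, where $F=(g_{i-j})_{i>N,\,1\le j\le N}$. Since $\Phi_Lg$ has degree at most $L$, every row of $F$ after the first $L$ is a linear combination of the preceding $L$ rows. So $F$ has rank at most $L$.

The Toeplitz determinant with symbol $1+|g|^2$ is a product of $N$ finite-past prediction variances. By Kolmogorov's formula each is at least $\exp\int\log(1+|g|^2)$, where integrals are with respect to $d\theta/2\pi$. Interlacing of eigenvalues now gives
$$
\log\det\frac{I+G^TG}2\ge N\int\log\frac{1+|g|^2}2-L\log(1+\|g\|_\infty^2).
$$
Jensen's formula gives $\int\log|g|\ge0$. The integral in the last display is therefore at least
$$R(\psi)=\int\log\cosh(\log|g|).$$

By (11) and Markov's inequality, the probability that $\mathcal S(\psi)\le\mathcal S(\Phi_L)+6\sigma^2$ is at most $\exp\{-NR(\psi)/2+CL(m+\log n)\}$. A union bound and (10) show that $R(\hat\psi)\le CL(m+\log n)/n$ with probability at least $1-2/n$.

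The function $\log\cosh y$ is even and convex, and is at least $y^2/3$ for $|y|\le1$. For $g=\hat\psi/\Phi_L$ it follows that $\int|\log|g||\le\{3R(\hat\psi)\}^{1/2}$. The lemma follows because $|\hat c_t-c_t|\le2\int|\log|g||$. ∎

*Part (i).* Put $w_j=x^{d_j}$ and $b_j=\Phi^*_{i_j}/\Phi_{i_j}$, so that $b_0=1=-\alpha_0$. From (1),
$$
\log\Phi_L=\sum_{j=1}^s\log(1-\alpha_jw_jb_{j-1}),\qquad
b_j=-\alpha_j+\frac{(1-\alpha_j^2)w_jb_{j-1}}{1-\alpha_jw_jb_{j-1}} .
$$
Regard these as formal power series in $w_1,\ldots,w_s$. By induction, each nonconstant monomial of $b_j$ involves exactly the variables $w_l,\ldots,w_j$ for some $l\le j$. The same is true of the $j$th logarithm. So the exponent vectors occurring in $\log\Phi_L$ are words, and $c_t$ is the sum of the coefficients of the finitely many words of value $t$.

The coefficient of $w_j$ is $\alpha_{j-1}\alpha_j$, and that of $w_jw_{j+1}$ is $\alpha_{j-1}(1-\alpha_j^2)\alpha_{j+1}$. Nonresonance now gives (6).

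Both quantities in (6) have modulus at least $\beta^2(1-\rho^2)$. On the event of Lemma 3, with $C_\beta$ large, Step 2 therefore retains every $d_j$ and every $d_j+d_{j+1}$, and retains only values of words. The gaps are distinct by nonresonance.

We claim that when Step 3 reaches $t$, the vertices are the gaps less than $t$ and the edges are the adjacent pairs with sum less than $t$. The induction has three cases.

1. Suppose $t=d_j$. No word other than $e_j$ has this value. Nor is $t=d_i+d_l$ with $i\ne l$, since that would force $e_j=e_i+e_l$. So $t$ becomes a vertex.
2. Suppose $t=d_j+d_{j+1}$. The only word with this value is $e_j+e_{j+1}$, and its edge is not yet present. If $t=d_i+d_l$ with $i\ne l$, then $\{i,l\}=\{j,j+1\}$. So the correct edge is added.
3. Otherwise $t$ is the value of some other word. All gaps and adjacent sums within its support are less than $t$. Its path is already present, so $t$ is ignored.

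The final graph is thus the path $d_1,\ldots,d_s$. By (6), the quantity in Step 4, computed from $c$, equals $\alpha_0^2=1$ at $d_1$ and $\alpha_s^2\le\rho^2$ at $d_s$. The identities in Step 5 also follow from (6).

Apart from signs, which are recovered exactly, each of these expressions involves a bounded number of cepstral coefficients. Its denominators, and any quantity under a square root, have modulus at least $\beta^2$. Its error is therefore at most $C_\beta\max_t|\hat c_t-c_t|$. Lemma 3 completes the proof of (i).

*Part (ii).* Choose the subset uniformly. Put $q=m/L$ and $y=\lceil q^{-1}\log(m\log L)\rceil$. Each gap exceeds $y$ with probability $\binom{L-y}m/\binom Lm\le e^{-qy}$. So all gaps are at most $y$ except with probability $1/\log L$.

We compare with independent geometric gaps, for which $\Pr(d_j=k)=q(1-q)^{k-1}$. Under this law every gap vector with sum at most $L$ has probability at least $q^m(1-q)^{L-m}$. By Stirling's formula this is at least $\{C\sqrt m\binom Lm\}^{-1}$. Probabilities under the uniform law are thus at most $C\sqrt m$ times those under the geometric law, which we now use.

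Suppose all gaps are at most $y$ and a word $\nu$ violates nonresonance. If its support contained every index on the right side of the offending equation, its value would be too large. Hence, for some $j$ outside the support, $d_j=\nu\cdot d$ or $d_j=\nu\cdot d-d_i$ with $i\ne j$. Also $\nu\cdot d\le2y$.

Let $H$ be the number of words of value at most $2y$, and let $H_j\le H$ count those whose support avoids $j$. Given the other gaps, at most $mH_j$ values of $d_j$ solve one of these equations. Their total probability is at most $\min(1,qmH_j)\le(qmH_j)^{1/2}$. So the probability of a violation with all gaps at most $y$ is at most $m(qm)^{1/2}EH^{1/2}$.

Put $\lambda=-\log(1-q)$. Summing over the at most $m^2$ intervals $J$ of indices,
$$
H\le\sum_\nu e^{2\lambda(2y-\nu\cdot d)}=e^{4\lambda y}\sum_J\prod_{l\in J}(e^{2\lambda d_l}-1)^{-1}.
$$
Each $\lambda d_l$ is stochastically larger than a standard exponential variable, so
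$$
E(e^{2\lambda d_l}-1)^{-1/2}\le\int_0^\infty e^{-t}(e^{2t}-1)^{-1/2}dt=1 .
$$
Also $\lambda y=\log(m\log L)+o(1)$. Subadditivity of the square root and independence give $EH^{1/2}\le m^2e^{2\lambda y}\le Cm^4\log^2L$.

Combining these bounds, the fraction of subsets that fail to be nonresonant is at most
$$
\frac1{\log L}+C\,m^{13/2}L^{-1/2}\log^2L .
$$
This tends to zero when $m\le L^{1/14}$. ∎
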